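# EXISTENCE WITHOUT CONVEXITY IN THE CALCULUS OF VARIATIONS: A DENSITY RESULT IN EVERY DIMENSION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. For every $n$ we construct a dense subset of $\mathscr C(\mathbb R^n)$ whose elements $g$ make the problem

$$\text{minimum}\int_0^T g(x(t))\,dt+\int_0^T h(x'(t))\,dt,\qquad x(0)=a,\ x(T)=b$$

solvable for all $T,a,b$ and for every lower semicontinuous superlinear $h$ whose convex envelope agrees with $h$ at $0$ or is affine near $0$. This condition on $h$ is automatic for $n=1$, holds on a uniformly open and dense set of continuous $h$, and is necessary if the set of potentials is to be invariant under rotations. We also determine the closure of the set of those $g$ that yield existence for all data with no such condition on $h$.

## INTRODUCTION

When $h$ is not convex, the direct method does not decide whether the problem

$$\text{(P)}\qquad \text{Minimize }\int_0^T g(x(t))\,dt+\int_0^T h(x'(t))\,dt\ :\quad x(0)=a,\ x(T)=b$$

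has a solution. Here $x$ takes values in $\mathbb R^n$, $g$ is continuous, and $h$ is lower semicontinuous and superlinear. Under growth conditions, solutions exist if $g$ is monotone and $n=1$ [M], or if $g$ is concave [C-C]. For $n=1$, Cellina and Mariconda [C-M] found a dense set of potentials $g$ for which (P) has a solution whatever $h$ is. Their method is one-dimensional. They suggested that a weaker statement, such as density in both $g$ and $h$, should hold in $\mathbb R^n$.

The scalar theory has since been refined considerably [MM-O, F-M-O, O, C-P]. The vector results known to us rest on special structure, such as differential or concavity conditions [R, B-P], almost convexity in $x'$ [Ca-O], or monotonicity in one component of $x$ [Z]. In the generic existence theorems surveyed in [Za], the whole integrand $f(t,x,x')$ is perturbed. We know of no earlier vector version of the theorem of [C-M].

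This note gives one. Call a pair $(g,h)$ *solvable* if (P) has a solution for all $T>0$ and all $a,b$. Let $h^{**}$ be the convex envelope of $h$, and consider the condition

$$\text{(H)}\qquad h^{**}(0)=h(0),\quad\text{or}\quad h^{**}\text{ is finite and affine in a neighbourhood of }0 .$$

We define a class $\mathscr D\subset\mathscr C(\mathbb R^n)$ whose bounded elements are dense and form a solvable pair with every $h$ satisfying (H) (Proposition 1 and Theorem 1). For $n=1$, condition (H) always holds and $\mathscr D$ contains the class of [C-M], so their theorem is a special case. For every $n$, (H) holds for all radial $h$ and on an open dense set of continuous $h$. This proves the suggested statement, with one set of potentials that depends neither on $h$ nor on the data.

We then show how far the result can be extended.

- No dense, rotation invariant set of potentials works for an $h$ that violates (H) (Theorem 2).
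- For $n=2$, every $h$ has its own dense set of $g$ with $(g,h)$ solvable. For $n\ge3$ this is false (Theorem 3).
- The closure of the set of potentials that work for every $h$ consists of the functions whose strict superlevel sets have convex components. It is the whole space for $n=1$ and is nowhere dense for $n\ge2$ (Theorem 4).

The main new tool is a vector analogue of the Cantor staircase. It is a potential that is locally constant outside a set on which curves can spend time only at zero velocity, and whose sublevel sets still contain a nonconstant curve through each of their points. Lemma 1 is the argument of [C-C]. The special role of the zero velocity, and the idea of gathering the resting time at one point, come from the scalar theory [F-M-O, O]. Surfaces containing no rectifiable curve were constructed, for other purposes, in [Bi].

## NOTATION AND PRELIMINARY RESULTS

The space $\mathscr C(\mathbb R^n)$ carries the topology of uniform convergence on compact sets. A *curve* is an absolutely continuous map on a compact interval, and $|K|$ is the Lebesgue measure of $K$. A function $h:\mathbb R^n\to\,]-\infty,+\infty]$ is *admissible* if it is l.s.c., not identically $+\infty$, and $h(v)/|v|\to+\infty$ as $|v|\to\infty$. Throughout, $g$ is continuous and $h$ is admissible. Then, for some constant $c_0$,

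$$h(v)\ge h^{**}(v)\ge |v|-c_0. \tag{1}$$

Problem (P) is posed among curves, and $J$ is its functional. Replacing $h$ by $h^{**}$ gives the functional $J^{**}$ and the relaxed problem (PR). If an infimum is $+\infty$, every competitor counts as a solution.

We use the following classical facts; see [E-T, Chapters VIII and IX] and [Ce] for the first three.

**(F1)** If $\xi$ is measurable and $h^{**}(\xi)<\infty$ a.e., there are measurable $\lambda_i\ge0$ and $v_i$ $(i=0,\dots,n)$ such that, a.e., $h(v_i)<\infty$ and
$$\sum\lambda_i=1,\qquad \xi=\sum\lambda_iv_i,\qquad h^{**}(\xi)=\sum\lambda_ih(v_i).$$
The function $h^{**}$ is then affine on the convex hull of those $v_i(t)$ with $\lambda_i(t)>0$.

**(F2)** (Tonelli) The functional $J^{**}$, set equal to $+\infty$ on continuous maps that are not curves, is l.s.c. for uniform convergence. Curves with given end points and a common bound on $\int h^{**}(x')$ form a relatively compact set.

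**(F3)** (Liapunov) Given integrable vector functions $F_0,\dots,F_n$ on $E\subset\mathbb R$ and measurable weights $\lambda_i\ge 0$ with sum $1$, there is a measurable partition $(E_i)$ of $E$ with $\sum\int_{E_i}F_i=\int_E\sum\lambda_iF_i$.

**(F4)** If $\xi$ is a scalar curve and $N\subset\mathbb R$ is null, then $\xi'=0$ a.e. on $\xi^{-1}(N)$.

**Lemma 1.** *Let $x$ be a curve on $I=[t_1,t_2]$ with $h^{**}(x')\in L^1$, and let $q\in L^\infty(I,\mathbb R^n)$. There is a curve $y$ on $I$, with the same end points, such that*
$$\int_Ih(y')=\int_Ih^{**}(x'),\qquad \int_I q\cdot(y-x)=0 .$$
*Both curves have length at most $\int_I(h^{**}(x')+c_0)$.*

*Proof.* Apply (F1) to $x'$, and put $\bar q(t)=\int_t^{t_2}q$. Up to a null set, $I$ is a disjoint union of countably many measurable sets on which all $v_i$ and $h(v_i)$ are bounded. On each of them apply (F3) to $F_i=(v_i,h(v_i),\bar q\cdot v_i)$. This gives a measurable $\omega$ such that $(\omega,h(\omega),\bar q\cdot\omega)$ and $(x',h^{**}(x'),\bar q\cdot x')$ have equal integrals on each set.

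Since $h$ is bounded below, summation gives $\int_Ih(\omega)=\int_Ih^{**}(x')$. Hence $\omega\in L^1$ by (1), and the other identities can be summed too. Take $y(t)=x(t_1)+\int_{t_1}^t\omega$ and note that $\int_Iq\cdot(y-x)=\int_I\bar q\cdot(\omega-x')=0$. The length bound follows from (1). □

Applying Lemma 1 with $q=0$ on the intervals of finer and finer subdivisions of $[0,T]$, we recover the known identity

$$\inf(\mathrm P)=\inf(\mathrm{PR}). \tag{2}$$

We say that $g$ is *invariant along a subspace $V$* in an open ball $U$ if $g(y)=g(z)$ whenever $y,z\in U$ and $y-z\in V$. The next lemma removes a set of times from a curve and inserts a single arc of the same duration.

**Lemma 2.** *Let $x$ be a curve on $I=[t_1,t_2]$, let $t_0\in I$, and let $K\subset I$ have measure $\tau>0$. Suppose that $x'$ belongs to a subspace $V$ a.e. on $K$. Let $z$ be a curve on $[0,\tau]$ with $z(0)=x(t_0)$ and $z(\tau)-z(0)=\int_Kx'$. Then there is a curve $y$ on $I$, with the same end points as $x$, such that*
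$$\int_If(y')=\int_{I\setminus K}f(x')+\int_0^\tau f(z')$$
*for every Borel function $f$ that is bounded below. If $g$ is invariant along $V$ in a ball containing the three curves, then also*
$$\int_Ig(y)=\int_{I\setminus K}g(x)+\int_0^\tau g(z).$$

*Proof.* Put $\theta(t)=t_1+|[t_1,t]\setminus K|+\tau\chi_{]t_0,t_2]}(t)$ and $s_0=\theta(t_0)$. Up to null sets, $\theta$ is an increasing, measure preserving bijection of $I\setminus K$ onto $I\setminus[s_0,s_0+\tau]$. Define $y$ by $y(t_1)=x(t_1)$ and
$$y'(\theta(t))=x'(t)\quad(t\notin K),\qquad y'(s_0+s)=z'(s)\quad(0\le s\le\tau).$$
This gives the first identity and $y(t_2)=x(t_2)$. The differences $y(\theta(t))-x(t)$ and $y(s_0+s)-z(s)$ are, up to sign, integrals of $x'$ over subsets of $K$. They lie in $V$, which gives the second identity. □

A closed set $\Gamma\subset\mathbb R^n$ is *purely unrectifiable* if every curve $x$ satisfies $x'=0$ a.e. on $x^{-1}(\Gamma)$.

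**Definition.** A function $g\in\mathscr C(\mathbb R^n)$ belongs to $\mathscr D$ if there is a closed, purely unrectifiable set $\Gamma$ such that:

(i) $g$ is concave in a neighbourhood of each point outside $\Gamma$;

(ii) each $y\in\mathbb R^n$ is the initial point of a nonconstant curve on which $g\le g(y)$.

Outside $\Gamma$, property (ii) follows from (i). The class $\mathscr D$ is invariant under rotations and contains the concave functions. For $n=1$ it contains the piecewise affine functions of [C-M]: take for $\Gamma$ the discrete set of break points, each of which is an end point of an interval of constancy.

**Proposition 1.** *Every bounded Lipschitz function on $\mathbb R^n$ is a uniform limit of bounded elements of $\mathscr D$. In particular, the bounded elements of $\mathscr D$ are dense in $\mathscr C(\mathbb R^n)$.*

*Proof.* Let $g_0$ be bounded, with Lipschitz constant $L$, and set $\eta=1/(24n)$. Let $\psi:\mathbb R\to\mathbb R$ be continuous, equal to $j$ where $|s-j|\le\frac12-\eta$ $(j\in\mathbb Z)$, and affine on the remaining intervals. It is nondecreasing, has Lipschitz constant $1/(2\eta)$, and satisfies $|\psi(s)-s|\le\frac12$.

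Fix $r_1>0$ and let $r_{k+1}=\eta r_k/(4\sqrt n)$, so that

$$2\sqrt n\sum_{m>k}r_m\le\eta r_k\qquad(k\ge1). \tag{3}$$

Choose a sequence of orthonormal bases $(e^k_1,\dots,e^k_n)$ in which each member of some countable dense set of orthonormal bases occurs infinitely often. For $k\ge1$ define
$$Q_k(x)=\big\{y:\ |y\cdot e^k_i-r_k\psi(x\cdot e_i^k/r_k)|\le r_k,\ i=1,\dots,n\big\},\qquad g_k(x)=\min_{Q_k(x)}g_{k-1}.$$
The properties of $\psi$ imply that

$$x\in Q_k(x),\qquad |y-x|\le2\sqrt n\,r_k\ \text{ for } y\in Q_k(x), \tag{4}$$

and that, for every $y$,

$$\{x:y\in Q_k(x)\}\ \text{ is a convex neighbourhood of $y$ on which } g_k\le g_{k-1}(y). \tag{5}$$

The cubes $Q_k(x)$ are translates of one another, and their centres depend on $x$ with Lipschitz constant $1/(2\eta)$. So $g_k$ has Lipschitz constant $L(2\eta)^{-k}$, and (4) gives
$$0\le g_{k-1}-g_k\le 2\sqrt n\,Lr_1(8\sqrt n)^{1-k}.$$
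Thus $g_k$ decreases uniformly to a bounded continuous $g$ with $|g-g_0|\le4\sqrt n\,Lr_1$. As $r_1$ is arbitrary, it remains to show that $g\in\mathscr D$.

Let $\Omega_k$ be the union, over $j\in\mathbb Z^n$, of the open cubes
$$\big\{x:\ |x\cdot e_i^k/r_k-j_i|<\tfrac12-2\eta,\ i=1,\dots,n\big\},$$
and let $\Gamma=\mathbb R^n\setminus\bigcup_k\Omega_k$.

*Claim* (a). $g$ is locally constant outside $\Gamma$.

The map $Q_k$, and hence $g_k$, is constant on the closed $\eta r_k$-neighbourhood of each cube of $\Omega_k$. By (3) and (4), for $m>k$ the number $g_m(x)$ is the value of $g_k$ at a point within $\eta r_k$ of $x$. So $g$ is constant on the cube.

*Claim* (b). $\Gamma$ is purely unrectifiable.

Otherwise there are a curve $x$ and a density point $t_0$ of $x^{-1}(\Gamma)$ at which $u=x'(t_0)$ exists and is not zero. One of the recurring bases $(e_i)$ satisfies $u_i:=u\cdot e_i\ne0$ for all $i$. Fix $\ell\ge\max_i1/|u_i|$, and let $k\to\infty$ along the indices at which this basis occurs. Uniformly for $s\in[0,\ell]$,
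$$x(t_0+r_ks)\cdot e_i/r_k=c_{ik}+su_i+o(1),\qquad c_{ik}=x(t_0)\cdot e_i/r_k .$$
Hence, if $k$ is large and $x(t_0+r_ks)\notin\Omega_k$, then $c_{ik}+su_i$ is within $3\eta$ of $\mathbb Z+\frac12$ for some $i$.

For each $i$, the latter condition defines a set of values of $s$ with period $1/|u_i|$, filling a fraction $6\eta$ of each period. Its measure in $[0,\ell]$ is at most $12\eta\ell$. So $x^{-1}(\Gamma)$ fills at most a fraction $12n\eta=\frac12$ of $[t_0,t_0+r_k\ell]$. This contradicts the choice of $t_0$.

*Claim* (c). $g$ has property (ii).

Fix $y$. For each $m$, put $y^m_m=y$ and choose successively, for $k=m,\dots,1$, a minimum point $y^m_{k-1}$ of $g_{k-1}$ in $Q_k(y^m_k)$. Then $g_k(y_k^m)=g_m(y)$ for $0\le k\le m$. By (3) and (4), these points form a bounded set and $|y_k^m-y|\le\eta r_k$ for $k\ge1$. A diagonal argument and the continuity of $Q_k$ give points $y_0,y_1,\dots$ with
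$$y_{k-1}\in Q_k(y_k),\qquad g_k(y_k)=g(y),\qquad y_k\to y .$$
By (5), on the segment $[y_k,y_{k-1}]$ we have $g\le g_k\le g_{k-1}(y_{k-1})=g(y)$. By (4) these segments have finite total length. Together with the point $y$, they form a curve from $y$ to $y_0$. By (5) again, $g\le g_0(y_0)=g(y)$ near $y_0$. Appending a short segment at $y_0$ makes the curve nonconstant. □

**Proposition 2.** *Condition* (H) *holds if $n=1$, or if $h$ is radial. In the space of finite continuous admissible functions, with the topology of uniform convergence on $\mathbb R^n$, it holds on an open dense set.*

*Proof.* Suppose $h^{**}(0)<h(0)$. By (F1), $h^{**}$ is affine on a nondegenerate segment with midpoint $0$, which settles the case $n=1$. If $h$ is radial, then $h^{**}(0)=\min h$. This minimum is attained on a sphere, and $h^{**}$ is constant inside that sphere.

Now let $h$ be finite and continuous, and let $\epsilon>0$. Adding an affine function does not affect (H), so assume $h\ge0=h^{**}(0)$. By (F1), repeating points if necessary, the open set $\{h<\epsilon\}$ contains points $v_0,\dots,v_n$ with $\sum\lambda_iv_i=0$, where $\lambda_i>0$ and $\sum\lambda_i=1$. We may take them affinely independent. Indeed, choose affinely independent $z_i$ with $\sum\lambda_iz_i=0$ and replace $v_i$ by $v_i+sz_i$ for small $s>0$; the relevant determinant is a nonzero polynomial in $s$.

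Let $\chi:\mathbb R^n\to[0,1]$ be continuous, supported in $\{h<\epsilon\}$, and equal to $1$ exactly at the $v_i$. Then $\tilde h=(1-\chi)(h+\epsilon)$ is admissible and nonnegative, vanishes exactly at the $v_i$, and satisfies $|\tilde h-h|\le\epsilon$. We show that (H) holds in a neighbourhood of $\tilde h$.

Let $h_m\to\tilde h$ uniformly. By (F1) there are finitely supported probability measures $\mu_m$, with barycentre $0$, such that
$$\int h_m\,d\mu_m=h_m^{**}(0)\le\sum\lambda_ih_m(v_i).$$
Hence $\int\tilde h\,d\mu_m\to0$. Outside any neighbourhood of $\{v_0,\dots,v_n\}$, $\tilde h$ dominates a positive multiple of $1+|v|$. Since barycentric coordinates are unique, $\mu_m$ converges weakly to $\sum\lambda_i\delta_{v_i}$. For large $m$, the convex hull of the support of $\mu_m$ is therefore a neighbourhood of $0$, and $h_m^{**}$ is affine on it. □

## MAIN RESULT

We use the growth assumption of [C-M].

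**Growth condition G.** Either $g(x)\ge\alpha-\beta|x|$ for some $\alpha,\beta$; or, for some $p>1$ and $\sigma>0$,
$$g(x)\ge\alpha-\beta|x|^p,\qquad h(v)\ge\sigma|v|^p+\gamma,$$
where $\beta/\sigma$ is smaller than the infimum of $\int_0^T|z'|^p\big/\int_0^T|z|^p$ over nonzero $z\in W_0^{1,p}$.

Under (G), $\int h^{**}(x')$ is bounded on each sublevel set of (PR), so (PR) has a solution by (F2). In the second case, every curve of finite cost lies in $W^{1,p}$.

**Theorem 1.** *Let $n\ge1$, let $g\in\mathscr D$, and let $h$ be admissible and satisfy* (H). *If* (PR) *has a solution, in particular if* (G) *holds, then* (P) *has a solution.*

*Proof.* We may assume that $\min(\mathrm{PR})$ is finite. Let $\Gamma$ be as in the definition of $\mathscr D$.

*Claim* (a). Some solution $x$ of (PR) satisfies $h(x')=h^{**}(x')$ a.e. on $x^{-1}(\Gamma)$.

*Proof of the claim.* Let $x$ be any solution of (PR), and let $K=\{t:x'(t)=0\}$. Up to a null set, $x^{-1}(\Gamma)\subset K$. So the claim holds if $h(0)=h^{**}(0)$ or $|K|=0$.

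Otherwise $\tau=|K|>0$ and, by (H), $h^{**}$ is affine on a ball $\{|v|\le\rho\}$. Let $t_0$ minimize $g(x(t))$ on $[0,T]$. By (ii) there is a curve starting at $x(t_0)$, parametrized by arc length, on which $g\le g(x(t_0))$. Shorten it so that its length $\ell$ satisfies $0<2\ell\le\rho\tau$. Let $z:[0,\tau]\to\mathbb R^n$ run along it and back at speed $2\ell/\tau$. Then $0<|z'|\le\rho$ a.e. and $\int_0^\tau z'=0$. Therefore
$$\int_0^\tau h^{**}(z')=\tau h^{**}(0)=\int_Kh^{**}(x'),\qquad \int_0^\tau g(z)\le\int_Kg(x).$$
Lemma 2 with $V=\{0\}$ gives another solution $y$ of (PR). Taking $f=\chi_{\{0\}}$ in that lemma shows that $y'\neq0$ a.e. Hence $y^{-1}(\Gamma)$ is null, and $y$ has the required property.

From now on $x$ is as in Claim (a), and $O=\{t\in\,]0,T[\,:x(t)\notin\Gamma\}$.

*Claim* (b). The set $O$ is a union of countably many nonoverlapping compact intervals $I_j$, on each of which there is a curve $y_j$ that agrees with $x$ at the end points and satisfies

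$$\int_{I_j}h(y_j')=\int_{I_j}h^{**}(x'),\qquad\int_{I_j}g(y_j)\le\int_{I_j}g(x). \tag{6}$$

*Proof of the claim.* The open set $O$ is a countable union of nonoverlapping compact intervals, so it suffices to subdivide one such interval $I$. By compactness there is $r>0$ such that $g$ is concave on $B(x(t),2r)$ for every $t\in I$. Divide $I$ into finitely many intervals $I_j$ with $\int_{I_j}(h^{**}(x')+c_0)<r$, and let $s_j$ be the left end point of $I_j$.

On $I_j$ the curve $x$ stays in $B(x(s_j),r)$. Let $q(t)$ be the supergradient of least norm, at $x(t)$, of the restriction of $g$ to $B(x(s_j),2r)$. It is bounded and measurable. The curve $y_j$ given by Lemma 1 also stays in $B(x(s_j),r)$. Thus $g(y_j)\le g(x)+q\cdot(y_j-x)$, and integration gives (6).

*Claim* (c). The curves $y_j$ can be joined into a solution of (P).

*Proof of the claim.* Let $\omega=y_j'$ on $I_j$ and $\omega=x'$ outside $O$. By Claim (a) and (6), $\int_0^Th(\omega)=\int_0^Th^{**}(x')$, so $\omega\in L^1$ by (1). Put $\bar x(t)=a+\int_0^t\omega$. Since $\int_{I_j}(\omega-x')=0$ for each $j$, we have $\bar x=x$ outside $O$ and $\bar x=y_j$ on $I_j$. Hence $\bar x(T)=b$ and, by (6),
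$$J(\bar x)\le J^{**}(x)=\min(\mathrm{PR})\le\inf(\mathrm P).\qquad\square$$

Together with Propositions 1 and 2, this gives the statement proposed in [C-M, Remark (c)].

**Corollary.** *For every $n$ there are a dense set $\mathscr G\subset\mathscr C(\mathbb R^n)$ and a set $\mathscr H$, uniformly open and dense among the finite continuous admissible functions, such that every pair in $\mathscr G\times\mathscr H$ is solvable.*

## SHARPNESS OF THE MAIN RESULT

We say that $g$ *has a well* if $\min_Bg<\min_{\partial B}g$ for some closed ball $B$. Such functions form an open subset of $\mathscr C(\mathbb R^n)$. This subset is dense, since it contains every function tending to $+\infty$ at infinity.

**Theorem 2.** *Let $h$ be admissible and violate* (H), *and let $g$ have a well. Then $(g\circ R,h)$ is not solvable for some rotation $R$. Consequently, an admissible $h$ satisfies* (H) *if and only if there is a dense, rotation invariant set of potentials $g$ for which $(g,h)$ is solvable.*

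**Theorem 3.** (a) *If $n=2$, then for every admissible $h$ the set of $g$ such that $(g,h)$ is solvable is dense.*

(b) *If $n\ge3$, there is a finite continuous admissible $h$ such that $(g,h)$ is solvable for no $g$ having a well.*

**Theorem 4.** *Let $\mathscr U$ be the set of $g$ such that $(g,h)$ is solvable for every admissible $h$. Its closure in $\mathscr C(\mathbb R^n)$ is*
$$\mathscr Q=\{g:\ \text{for each }c\in\mathbb R,\text{ every connected component of }\{g>c\}\text{ is convex}\}.$$
*The same holds if only finite continuous $h$ are used to define $\mathscr U$. The set $\mathscr Q$ is the whole space for $n=1$ and is nowhere dense for $n\ge2$.*

We need two more lemmas, one for the negative statements and one for the positive ones.

**Lemma 3.** *Let $(g,h)$ be solvable, and let $a,u\in\mathbb R^n$ with $h^{**}(\pm u)<\infty$. There is $C$ such that, for $0<T\le\frac14$, every solution $x$ of* (P) *with $b=a+Tu$ has length at most $CT$ and satisfies*

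$$J(x)\le\int_0^Tg(a+tu)\,dt+Th^{**}(u). \tag{7}$$

*Proof.* Inequality (7) follows from (2), and gives $J(x)\le C_1T$. The constants $C_i$ do not depend on $T$ or $x$. Let $m$ be the infimum of (P) on $[0,1]$ with both end points equal to $a$. It is attained, so $m>-\infty$.

Let $\mu=\min_tg(x(t))$. Follow $x$, pausing for a time $1-2T$ at a point where $g=\mu$, and then return from $b$ to $a$ with velocity $-u$. By (2),
$$m\le C_2T+(1-2T)(\mu+h^{**}(0)).$$
Hence $\mu\ge-C_3$. By (1), $\int_0^T|x'|\le(C_1+C_3+c_0)T$. □

For an open ball $U$, let $V(U)$ be the largest subspace along which $g$ is invariant in $U$. It consists of the $v$ such that $\partial_vg=0$ in $U$ in the sense of distributions. Let $V(y)$ be the union of the $V(U)$ over the balls containing $y$. It is a subspace, and balls with rational centre and radius suffice to obtain it.

**Lemma 4.** *Let $g$ be bounded. Then $(g,h)$ is solvable provided that:*

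(A) *every curve $x$ satisfies $x'(t)\in V(x(t))$ a.e.;*

(B) *if $u\in V(y)$ and $h^{**}(u+w)+h^{**}(u-w)=2h^{**}(u)<\infty$, then $g(y+sw)\le g(y)$ either for all small $s>0$ or for all small $s<0$.*

*Proof.* We use the Baire category method of [C], in the form based on continuity points (see [K]). Fix $T,a,b$ with $\min(\mathrm{PR})$ finite. By (F2), the solutions of (PR) form a nonempty complete metric space $\mathscr S$ for the uniform distance. Put $f(v)=\sqrt{1+|v|^2}$. The length of the graph, $\Lambda(x)=\int_0^Tf(x')$, is finite and l.s.c. on $\mathscr S$, so it has a point of continuity $x$. It suffices to prove that $h(x')=h^{**}(x')$ a.e.

Suppose not, and apply (F1) to $x'$. Where $h(x')>h^{**}(x')$, let $w=\lambda_i(v_i-x')$ for the first $i$ that makes this vector nonzero. The vectors $x'\pm w$ are convex combinations of the $v_j$ whose weights average to $\lambda_j$. Hence

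$$h^{**}(x'+w)+h^{**}(x'-w)=2h^{**}(x'). \tag{8}$$

By (A) and Lusin's theorem, there are a ball $U$ and a compact set $K$ of positive measure on which $x'$ and $w$ are continuous, $w\neq0$, (8) holds, $x\in U$, and $x'\in V(U)$.

Divide $[0,T]$ into $m$ equal closed intervals. For each such interval $I$ with $\tau=|K\cap I|>0$, let $u_I$ and $w_I$ be the means of $x'$ and $w$ on $K\cap I$. Let $t_I$ minimize $g(x(t))$ on $K\cap I$. We apply Lemma 2, with $V=V(U)$, to the set $K\cap I$ and to arcs of the form
$$z(s)=x(t_I)+su_I+\varphi(s)w_I,\qquad \varphi(0)=\varphi(\tau)=0,\quad|\varphi'|\le1 .$$
The curves involved have length at most $2\int_I|x'|+\int_{K\cap I}|w|$, which tends to zero uniformly in $I$. Since $x(K)$ is compact, for large $m$ they all lie in $U$, and $g(z(s))=g(x(t_I)+\varphi(s)w_I)$.

First take $\varphi=0$. This does not increase $\int g$, so the minimality of $x$ gives the first inequality in
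$$\tau h^{**}(u_I)\ \ge\ \int_{K\cap I}h^{**}(x')\ \ge\ \frac\tau2\big(h^{**}(u_I+w_I)+h^{**}(u_I-w_I)\big)\ \ge\ \tau h^{**}(u_I).$$
The other two follow from (8), Jensen's inequality and convexity. All are therefore equalities, and (B) applies to $x(t_I),u_I,w_I$.

Now take for $\varphi$ a sawtooth with slopes $\pm1$, with the sign given by (B) and with small enough amplitude. Then $g(z)\le g(x(t_I))$, so the replacement does not increase $J^{**}$. Doing this on every $I$ gives $x_m\in\mathscr S$ with $x_m\to x$ uniformly. But $x'$ and $w$ are uniformly continuous on $K$, and $f$ is strictly convex, so
$$\Lambda(x_m)-\Lambda(x)\ \longrightarrow\ \int_K\Big(\tfrac12f(x'+w)+\tfrac12f(x'-w)-f(x')\Big)>0 .$$
This contradicts the choice of $x$. □

*Proof of Theorem 2.* Since (H) fails, $n\geq 2$ and $h^{**}(0)$ is finite. The set
$$\Sigma=\{w:\ h^{**}(w)+h^{**}(-w)=2h^{**}(0)\}$$
is the set of minimum points of an even convex function, so it is convex and symmetric. On $\Sigma$ the function $h^{**}$ is both convex and concave, hence affine. The linear span $W$ of $\Sigma$ is therefore a proper subspace, since otherwise (H) would hold.

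Let $B$ be a ball as in the definition of a well, let $\mu=\min_Bg$, and let $A=\{y\in B:g(y)=\mu\}$. This is a compact subset of the interior of $B$. Choose $a\in A$ farthest from a fixed point $o\notin A$. The hyperplane through $a$ orthogonal to $a-o$ meets $A$ only at $a$. After composing $g$ with a rotation, we may thus assume that $A\cap(a+W)=\{a\}$.

Suppose that $(g,h)$ is solvable, and let $x$ solve (P) with $b=a$ and $T$ small. By Lemma 3, $x$ stays in $B$ and $J(x)\le T(\mu+h^{**}(0))$. By Jensen's inequality, this forces $x(t)\in A$ for all $t$ and
$$\int_0^Th(x')=\int_0^Th^{**}(x')=Th^{**}(0).$$
Fix $0<t<T$ and put $d=x(t)-a$. Jensen's inequality on $[0,t]$ and on $[t,T]$ gives
$$t\,h^{**}\Big(\frac dt\Big)+(T-t)\,h^{**}\Big(\frac{-d}{T-t}\Big)\le Th^{**}(0).$$
So $h^{**}$ is affine on the segment joining these two velocities, and $d\in W$. It follows that $x\equiv a$. Then $h(0)=h^{**}(0)$, a contradiction.

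For the last assertion, note that every dense set contains a function with a well. The converse follows from Theorem 1 and Proposition 1. □

*Proof of Theorem 3.* (a) If (H) holds, use Theorem 1 and Proposition 1. Otherwise choose orthonormal coordinates in which the subspace $W$ of the previous proof lies in $\mathbb Re_1$.

Let $g_0$ be bounded and Lipschitz, and let $r>0$. Repeating a rescaled Cantor function, we obtain a continuous nondecreasing $\phi:\mathbb R\to\mathbb R$ with $|\phi(s)-s|\le r$, locally constant outside a closed null set $N$. Put
$$g(y)=\min\{g_0(z):\ |z_i-\phi(y_i)|\le r,\ i=1,2\}.$$
This function is bounded and continuous, and tends uniformly to $g_0$ as $r\to0$. We check the hypotheses of Lemma 4.

If $y_i\notin N$, then $e_i\in V(y)$. Along a curve, $x_i'=0$ a.e. where $x_i\in N$, by (F4). This proves (A).

Fix $y$, and let $z$ attain the minimum defining $g(y)$. Then $g\le g(y)$ on the nondegenerate rectangle $\{\xi:|z_i-\phi(\xi_i)|\le r,\ i=1,2\}$, which contains $y$. So the conclusion of (B) holds whenever $w$ is parallel to an axis. This covers $u=0$, for then $w\in W$. If $u\ne0$, write $w=\kappa u+\kappa' e_i$ with $e_i$ not parallel to $u$. Since $u\in V(y)$, we have $g(y+sw)=g(y+s\kappa' e_i)$ for small $s$, and (B) follows.

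(b) Put $w(\sigma)=(\cos\sigma) e_1+(\sin\sigma) e_2$ and $k(s)=(\max\{|s|-1,0\})^2$. Define
$$Z=\{\pm e_n\}\cup\{\sigma e_n\pm w(\sigma):2\le\sigma\le6\},\qquad h(v)=k(v\cdot e_n)+\operatorname{dist}(v,Z)^2 .$$
Then $h^{**}(v)\ge k(v\cdot e_n)$, with equality at $v=\sigma e_n$ for $\sigma=0$ and for $\sigma\in[2,6]$.

Suppose that $g$ has a well and $(g,h)$ is solvable. Define $B,\mu,A$ as above. The farthest point argument, applied to the projection of $A$ on $e_n^\perp$, gives $a\in A$ and a nonzero $\nu\perp e_n$ such that

$$A\cap(a+\nu^\perp)\subset a+\mathbb Re_n. \tag{9}$$

By Lemma 3, a solution with $b=a$ and $T$ small stays in $B$ and costs at most $T\mu$. It therefore stays in $A$ and has velocity $\pm e_n$ a.e. Thus $A$ contains a nondegenerate segment of the line $a+\mathbb Re_n$. Move $a$ to the lower end of this segment, which preserves (9).

Choose $\sigma\in[2,6]$ with $\nu\cdot w(\sigma)=0$. Let $x$ solve (P) with $b=a+T\sigma e_n$ and $T$ small. By Lemma 3, $x$ stays in $B$ and $J(x)\le T(\mu+k(\sigma))$. On the other hand $\int_0^Tk(x_n')\ge Tk(\sigma)$, with equality only if $x_n'=\sigma$ a.e. Hence $x$ stays in $A$, and $x'=\sigma e_n\pm w(\sigma)$ a.e. In particular $x$ stays in $a+\nu^\perp$. By (9), $x'$ is parallel to $e_n$, a contradiction. □

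*Proof of Theorem 4.* We proceed in three steps.

*Claim* (a). $\mathscr Q$ is closed. It is the whole space for $n=1$ and has empty interior for $n\ge2$.

Let $g_m\in\mathscr Q$ converge to $g$, and let $y,z$ lie in one component of $\{g>c\}$. They are joined by a path on which $g>c+2\delta$, for some $\delta>0$. For large $m$ we have $g_m>c+\delta$ on the path, hence on $[y,z]$. So $g>c$ on $[y,z]$, and $g\in\mathscr Q$.

Connected subsets of $\mathbb R$ are convex. For $n\ge2$, the functions equal to $|x|$ outside a compact set are dense, and none belongs to $\mathscr Q$.

*Claim* (b). If $g\notin\mathscr Q$, then $(g,h)$ is not solvable for some finite continuous admissible $h$.

We first touch $g$ from below by a smooth function, in the spirit of [B-G-J]. Let $\Omega$ be a nonconvex component of $\{g>c\}$. There are noncollinear points $P_0,P_\pm$ with $[P_0,P_\pm]\subset\Omega$ and $[P_-,P_+]\not\subset\Omega$. Indeed, otherwise every polygonal path in $\Omega$ could be shortened to a segment. Pick $P_*\in[P_-,P_+]$ with $g(P_*)\le c$.

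Use affine coordinates $(x_1,x_2,\hat x)$, with $\hat x$ absent if $n=2$, in which $P_0=(0,1,0)$ and $P_\pm=(\pm1,0,0)$. Let $D$ be the triangle in the plane $\hat x=0$ with vertices $(0,1)$ and $(\pm(1+\delta),-\delta)$. For small $\delta,\kappa>0$ we have $g\ge c+2\kappa$ on its two oblique sides. Take $0<\epsilon<\delta/(1+\delta)^2$ and set
$$q(x)=x_2+\epsilon x_1^2,\qquad F(x)=\kappa e^{-Mq(x)}+M'|\hat x|^2 .$$
Then $q<0$ on the base of $D$, and $q(P_*)\ge0$. Choosing first $M$ and then $M'$ large, we obtain $g+F>c+\kappa$ on the boundary of $D\times\{|\hat x|\le1\}$, while $(g+F)(P_*)\le c+\kappa$. So $g+F$ has a local minimum at an interior point $a$.

Let $w=(1,-2\epsilon a_1,0)$. Then $q(a+sw)=q(a)+\epsilon s^2$, so

$$F(a+sw)<F(a)\qquad\text{for }s\ne0. \tag{10}$$

Put $d(v)=\operatorname{dist}(v,\{w,-w\})$ and $h=d+d^2$, so that $h^{**}(0)=0$. Suppose that $(g,h)$ is solvable, and let $x$ solve (P) with $b=a$ and $T$ small. By Lemma 3, $x$ stays near $a$ and $J(x)\le Tg(a)$. Selecting the nearer of $\pm w$ to $x'(t)$, write
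$$x(t)=a+s(t)w+y(t),\qquad s(0)=0,\quad y(0)=0,\quad |s'|=1,\quad|y'|=d(x').$$
If $L$ is a Lipschitz constant for $F$ near $a$, then
$$g(x)-g(a)\ge F(a)-F(x)\ge F(a)-F(a+sw)-L|y| .$$
Moreover $\int_0^T|y|\le T\int_0^Td(x')$. For $LT\le1$ we get
$$J(x)-Tg(a)\ge\int_0^T\big(F(a)-F(a+s(t)w)\big)\,dt .$$
The right side is positive by (10), because $s\not\equiv0$. This is a contradiction.

*Claim* (c). Every $g_0\in\mathscr Q$ is a limit of elements of $\mathscr U$.

Fix a closed ball $B$ and $\epsilon>0$. After adding a constant, assume $0\le g_0<m\epsilon$ on $B$, with $m$ an integer. Put $E_m=\emptyset$. For $k=m-1,\dots,1$, we construct compact sets $E_k\subset\{g_0>(k-1)\epsilon\}$ as follows. The compact set
$$C_k=(B\cap\{g_0\ge k\epsilon\})\cup E_{k+1}$$
is covered by finitely many components of $\{g_0>(k-1)\epsilon\}$, and meets each in a compact set. In each of these open convex components choose a compact convex polytope whose interior contains that part of $C_k$. Let $E_k$ be the union of these polytopes.

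Write each chosen polytope as $P=\{f_P\ge0\}$, where $f_P$ is a minimum of finitely many affine functions, scaled so that $f_P>1$ on $C_k\cap P$. The compact shells $\{0\le f_P\le1\}$ are pairwise disjoint. Indeed, the polytopes of $E_k$ are disjoint, and their shells avoid $C_k$, which contains $E_{k+1},E_{k+2},\dots$

Let $\phi$ be the Cantor function, extended by $0$ on $]-\infty,0]$ and by $1$ on $[1,\infty[$, and let $N$ be the Cantor set. Summing over all the chosen polytopes, put
$$g=\epsilon\sum_P\phi\circ f_P .$$
If $y\in B$ and $j\epsilon\le g_0(y)<(j+1)\epsilon$, then $y\in C_k$ for $k\le j$ and $y\notin E_k$ for $k\ge j+2$. Hence $|g-g_0|\le\epsilon$ on $B$.

It remains to verify (A) and (B) for every $h$. If $f_P(y)\notin N$ for all $P$, then $g$ is constant near $y$, and there is nothing to check at $y$. Otherwise $y$ lies in exactly one shell, and near $y$
$$g=\text{const}+\epsilon\,\phi\big(\min_i\ell_i\big),$$
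where the $\ell_i$ are those affine functions defining $f_P$ for which $\ell_i(y)=f_P(y)\in N$.

By (F4), at almost every time at which a curve $x$ is at such a point, all the corresponding derivatives $(\ell_i\circ x)'$ vanish. This gives (A). Given any $w$, choose the sign of $s$ so that $\ell_1(y+sw)\le\ell_1(y)$. Then $g(y+sw)\le g(y)$ for small $s$ of that sign, which gives (B). By Lemma 4, $g\in\mathscr U$.

The three claims prove the theorem, for either definition of $\mathscr U$. □

*Remarks.* (a) For $n\ge2$, condition (H) alone does not give existence. Take
$$g(x)=x_2^2,\qquad h(v)=\operatorname{dist}(v,\{0,\,e_1+e_2,\,e_1-e_2\})^2,\qquad T=1,\ a=0,\ b=e_1 .$$
Here $h^{**}(0)=h(0)$, and the infimum is $0$ by (2). A curve of cost $0$ would have $x_2\equiv0$, hence $x'=0$ a.e., and could not reach $b$.

(b) The potentials built in Proposition 1 have zero gradient almost everywhere, so they are locally Lipschitz only if they are constant. We do not know whether, for $n\ge2$, the conclusion of Theorem 1 holds for some dense class of locally Lipschitz potentials.
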